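# Exact firing-rate equations for QIF neurons whose endogenous Gaussian fluctuations obey a cubic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean field description of a sparse network of Quadratic Integrate-and-Fire (QIF) neurons, the intensity $D$ of the Gaussian current fluctuations depends on the population firing rate $\nu$. We ask for which smooth laws $D(\nu)>0$ the Fokker-Planck equation has an exact reduction, meaning a finite-dimensional family of smooth densities that is invariant for every mean input. We prove that this happens if and only if $D=\beta\nu^3$ on the range of rates concerned. For each $\beta>0$, the shifted and rescaled copies of one non-Lorentzian density form an invariant manifold. Its two variables obey the noiseless firing-rate equations, with $\pi^2$ replaced by a constant that changes sign at perfect balance. On this manifold the spike trains are time-rescaled renewal processes. Under the usual law $D\propto\nu$, no smooth periodic oscillation with positive rate has this property. For small $\beta$ the manifold is locally attracting, exponentially in the number of emitted spikes and uniformly in the input. For large $\beta$ it is linearly unstable.

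**Populations of QIF neurons can be described exactly by two variables when noise is absent or has Cauchy statistics. Gaussian noise destroys this description, and approximate closures are used instead. In a sparse network, however, the noise is produced by the neurons and follows their activity. We show that this feedback can restore an exact two-variable description of the mean field, at any noise strength. The intensity must grow as the cube of the firing rate, which is the law that keeps the irregularity of firing constant as the rate changes.**

## I. Introduction

The reductions of Watanabe and Strogatz [1] and of Ott and Antonsen (OA) [2] have led to exact firing-rate equations for globally coupled QIF neurons [3,4]. They rest on the invariance of Lorentzian voltage distributions, which persists under Cauchy noise [5,6]. For Gaussian noise one resorts to expansions in circular cumulants [7] or pseudocumulants [8]. These are approximations, and no finite truncation of the circular cumulant series beyond the OA one represents a probability density [9].

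Gaussian noise arises naturally in sparse networks, where its intensity is determined self-consistently [10]. For balanced inhibitory QIF networks, di Volo, Segneri, Goldobin, Politi and Torcini [11] showed that these endogenous fluctuations sustain collective oscillations (COs) which the OA description [12] misses. They used a Fokker-Planck equation (FPE) with $D\propto\nu$ and obtained an approximate two-cumulant model. They also improved the agreement with simulations by treating the spike trains as renewal processes with a fixed coefficient of variation (CV). Later studies have included the finite size of the synaptic events [13,14].

Once the noise depends on the activity, two questions arise. Can a suitable dependence make a low-dimensional description exact? And can the neurons of an oscillating population really fire as renewal processes with a fixed CV? We show that both questions single out the law $D=\beta\nu^3$.

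Some ingredients are known. The scaling of the stationary noisy QIF neuron, which implies $D\propto\nu^3$ along curves of constant CV, is given in Refs. [15,16]. Its time-dependent version is the Liouville transformation of a second-order linear equation, as used for the Ermakov-Pinney equation [17]. For noiseless Lorentzian populations, a feedback proportional to $\nu^2$ is known to change the coefficient $\pi^2$ of the firing-rate equations [18]. The use of Lie brackets to exclude finite-dimensional descriptions comes from nonlinear filtering [19]. To our knowledge, the exact reduction with Gaussian noise, the characterization of its noise law, and its stability have not been obtained before.

Section II defines the model. In Section III we construct the invariant manifold and prove that no other smooth positive law $D(\nu)$ admits a reduction valid for every input. Section IV determines the smooth inputs for which a QIF neuron fires as a time-rescaled renewal process. Section V treats the stability of the manifold for small and for large $\beta$, and Section VI discusses what remains open. Two longer proofs are given in the Appendices.

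## II. Methods

### A. The network model

In the network of Ref. [11] each neuron receives a current $I=i_0\sqrt K$ and inhibitory pulses of size $J=g_0/\sqrt K$ from $K$ other neurons. At the mean field level its membrane potential obeys

$$
\dot V=V^2+A(t)+\sqrt{2D}\,\eta(t), \tag{1}
$$

where $\eta$ is a unit Gaussian white noise. A spike is emitted at $V=+\infty$, and $V$ restarts from $-\infty$. For that network

$$
A=I-KJ\nu,\qquad D=\tfrac12\mathcal F KJ^2\nu , \tag{2}
$$

with $\mathcal F=1$ in the Poisson approximation and $\mathcal F=CV^2$ in the renewal approximation.

We take Eq. (1) as the starting point and let $D$ be any smooth positive function of $\nu>0$. The mean input $A(t)$ is any continuous function, and may include recurrent feedback. All our results concern this mean field model.

### B. Fokker-Planck formulation

We set $V=\tan(\theta/2)$ and $P(V)\,dV=R(\theta)\,d\theta$. We call $P$ *smooth* if $R$ is infinitely differentiable on the circle, and write $\|P\|$ for the $H^1$ norm of $R$. The firing rate is the bounded linear functional

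$$
\nu[P]=\lim_{|V|\to\infty}V^2P(V)=2R(\pi).
$$

Define $X_jP=-\partial_V(V^jP)$ for $j=0,1,2$. On the circle these operators transport $R$ with the smooth velocities $1+\cos\theta$, $\sin\theta$ and $1-\cos\theta$. The FPE reads

$$
\partial_tP=X_2P+A(t)X_0P+D(\nu[P])\,X_0^2P . \tag{3}
$$

By a solution we mean a $C^1$ curve of smooth probability densities with positive rate. Direct differentiation gives

$$
[X_1,X_0]=X_0,\qquad [X_2,X_0]=2X_1,\qquad [X_2,X_1]=X_2, \tag{4}
$$

$$
\nu[X_0P]=0,\qquad \nu[X_1P]=\nu[P]. \tag{5}
$$

Shifts and rescalings of the voltage are denoted by

$$
(S_{c,u}Q)(V)=\frac1c\,Q\!\left(\frac{V-u}{c}\right),\qquad c>0 .
$$

They preserve smoothness, and $\nu[S_{c,u}Q]=c\,\nu[Q]$.

### C. Asynchronous state

For constant $A$ and $D>0$, let $L=X_2+AX_0+DX_0^2$. Its stationary density is $P_{A,D}=\nu p$, where $p$ is the unique integrable solution of $(V^2+A)p-Dp'=1$:

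$$
p(V)=\int_0^\infty e^{-(V^2+A)y-DVy^2-D^2y^3/3}\,dy
=\int_0^\infty e^{-y(V+Dy/2)^2-Ay-D^2y^3/12}\,dy . \tag{6}
$$

Normalization yields the known rate [11,15,20]

$$
\nu=D^{1/3}\mathcal R(\xi),\qquad \xi=\frac{A}{D^{2/3}},\qquad
\frac1{\mathcal R(\xi)}=\sqrt\pi\int_0^\infty \frac{e^{-\xi y-y^3/12}}{\sqrt y}\,dy . \tag{7}
$$

The function $\mathcal R$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Since $V^2+Vz+z^2/3\ge V^2/4$ for all $z$, Eq. (6) also gives

$$
p(V)\le (A+V^2/4)^{-1}\quad\text{whenever }A+V^2/4>0. \tag{8}
$$

We need two properties of $e^{tL}$. By Eq. (4), the noise field and its iterated brackets with the drift have no common zero on the circle. Hörmander's theorem [21] then provides a jointly smooth transition density for $t>0$. Thus $P_{A,D}$ is smooth and $e^{tL}$ is compact on $H^1$.

Moreover, the diffusion is elliptic at finite $V$. Its transition density at $t=1$ is therefore positive near $V=0$, uniformly in the starting point by compactness of the circle. Doeblin's theorem and smoothing show that $e^{tL}$ decays exponentially on $H^1$ functions of zero mass. On such functions $(\lambda-L)^{-1}$ exists for $\operatorname{Re}\lambda\ge0$.

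## III. Exact Reduction

### A. Change of clock

Let $c(t)>0$ be twice continuously differentiable, and put

$$
u=\frac{\dot c}{2c},\qquad V=u+cU,\qquad ds=c\,dt .
$$

When this is inserted in Eq. (1), the terms $2ucU$ cancel, leaving

$$
c\dot U=c^2U^2+A+u^2-\dot u+\sqrt{2D}\,\eta .
$$

In the clock $s$, the variable $U$ is therefore again a noisy QIF neuron, with the same spikes and with

$$
\tilde A=\frac{A+u^2-\dot u}{c^2},\qquad \tilde D=\frac{D}{c^3}. \tag{9}
$$

Equivalently, $P=S_{c,u}Q$ solves the FPE with coefficients $(A,D)$ if and only if $Q(s)$ solves it with $(\tilde A,\tilde D)$. The firing rate is divided by $c$, so the ratio $D/\nu^3$ is the same in every clock.

### B. The cubic law

Given $\beta>0$, define $a=a(\beta)$ by

$$
\beta=\mathcal R(\xi)^{-3},\qquad a=\xi\,\mathcal R(\xi)^{-2}. \tag{10}
$$

By Eq. (7), $a$ is the only input for which the stationary density $Q_\beta=P_{a,\beta}$ has unit rate.

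**Theorem 1.** *Let $D(\nu)=\beta\nu^3$ with $\beta>0$. For every continuous input, and every solution with $\nu>0$ of*

$$
\boxed{\ \dot\nu=2\nu u,\qquad \dot u=u^2+A(t)-a(\beta)\,\nu^2,\ } \tag{11}
$$

*the density*

$$
P(V,t)=\frac1{\nu(t)}\,Q_\beta\!\left(\frac{V-u(t)}{\nu(t)}\right) \tag{12}
$$

*solves the FPE (3) and has firing rate $\nu(t)$.*

*Proof.* The rate of (12) is $\nu$ because $Q_\beta$ has unit rate. With $c=\nu$, Eqs. (9) and (11) give $\tilde A=a$ and $\tilde D=\beta$. For these coefficients $Q_\beta$ is stationary. ∎

We denote the manifold of densities (12) by $\mathcal M_\beta$. On it the mean membrane potential, taken as a principal value, is $v=u+v_\beta\nu$, where $v_\beta$ is the mean of $Q_\beta$.

For $\beta\to0$, Eq. (7) gives $a\to\pi^2$, and Eq. (11) becomes the model of Ref. [4] for identical neurons. The constant $a$ vanishes at $\beta=\mathcal R(0)^{-3}\simeq123$, which is the perfectly balanced state $\xi=0$ of Ref. [11]. It is positive in the mean-driven regime and negative in the fluctuation-driven regime.

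The same computation applies away from $\mathcal M_\beta$. Let $P$ be any solution of Eq. (3) with the cubic law, and let $(c,u)$ solve Eq. (11) with the same input. Then $Q=S_{c,u}^{-1}P$ obeys

$$
\partial_sQ=X_2Q+aX_0Q+\beta\,\nu[Q]^3X_0^2Q . \tag{13}
$$

The input has disappeared from this equation. It only shifts the density, rescales it, and sets the speed of the clock.

### C. Collective oscillations and heterogeneous in-degrees

Combine the cubic law with the mean input $A=\sqrt K(i_0-g_0\nu)$ of Eq. (2). Equation (11) then conserves

$$
\frac{u^2+\sqrt K\,i_0}{\nu}+a\nu+\sqrt K\,g_0\ln\nu .
$$

For $i_0,g_0>0$ and $a\ge0$, this function has compact level sets and one critical point. Every nonstationary orbit on $\mathcal M_\beta$ is thus periodic. The neurons receive independent noises, yet the oscillation is neither damped nor amplified.

The cubic law follows from Eq. (2) if the synapses have an idealized instantaneous facilitation, in which $J$ is replaced by $J\nu(t)$. In this case the in-degrees may have any distribution $w_k$ on finitely many positive integers. The sub-population with in-degree $k$ has

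$$
A_k=I(t)-kJ\nu^2,\qquad D_k=\beta_k\nu^3,\qquad \beta_k=\tfrac12\mathcal FkJ^2 .
$$

By monotonicity of $\mathcal R$, exactly one number $\hat a$ satisfies $\sum_kw_k\,\nu[P_{\hat a-kJ,\beta_k}]=1$. Equation (9) shows that the densities $S_{\nu,u}P_{\hat a-kJ,\beta_k}$ solve the coupled FPEs whenever

$$
\dot\nu=2\nu u,\qquad \dot u=u^2+I(t)-\hat a\nu^2 .
$$

No Lorentzian assumption is needed. For constant $I>0$ and $\hat a>0$ the COs are explicit:

$$
\nu(t)=\sqrt{\frac I{\hat a}}\;\frac{\sqrt{1-b^2}}{1+b\cos(2\sqrt I\,t)},\qquad 0\le b<1 .
$$

### D. Other noise laws

An *exact reduction* of dimension $d$ is a family $P(x)$ of probability densities with positive rates, indexed by a connected open subset of $\mathbb R^d$, with two properties:

- $R(\theta;x)$ is jointly smooth, and the $d$ derivatives $\partial P/\partial x_i$ are linearly independent.
- For every real $A$, the right-hand side of Eq. (3) at $P(x)$ lies in the span of these derivatives.

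The second property says that on this family the FPE becomes a system of $d$ ordinary differential equations, whatever the input.

**Theorem 2.** *If Eq. (3) has an exact reduction of any finite dimension, then $D(\nu)=\beta\nu^3$, for some $\beta>0$, on the open interval of rates attained by the family. The dimension is at least two. If it equals two, the family is contained in $\mathcal M_\beta$.*

*Proof.* Comparing two values of $A$ shows that $X_0P$ and

$$
Y(P)=X_2P+D(\nu[P])X_0^2P
$$

are both tangent to the family. If two fields $F,G$ are tangent, so is their Lie bracket $\{F,G\}=G'F-F'G$, where the prime denotes the derivative with respect to $P$. Equations (4) and (5) give

$$
\{X_0,Y\}=2X_1P,\qquad
\{X_1,Y\}=Y(P)+\big(\nu D'(\nu)-3D(\nu)\big)X_0^2P . \tag{14}
$$

In particular $X_1P$ is tangent. By Eq. (5) it changes the rate and is independent of $X_0P$. Hence the rates fill an open interval and $d\ge2$.

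Suppose that $\nu D'\ne3D$ at some point of the family, and therefore on a neighborhood of it. There Eq. (14) makes $X_0^2P$ tangent, and so $X_2P$ is tangent too. Tangent linear fields are closed under commutators, and

$$
Z=[X_2,X_0^2]=2(X_1X_0+X_0X_1),\qquad [Z,X_0^n]=4nX_0^{n+1}.
$$

Thus $\partial_V^nP$ is tangent for every $n\ge1$. These functions are linearly independent, because the Fourier transform of $P$ is nonzero near the origin. This contradicts $d<\infty$. Hence $\nu D'=3D$ throughout, which is the cubic law.

If $d=2$, then $Y(P)$ is a combination of $X_0P$ and $X_1P$. One integration gives

$$
(V^2+\alpha_1V+\alpha_0)P-DP'=\nu[P].
$$

A shift removes $\alpha_1$, and a rescaling makes the rate equal to one. The result is a stationary density with noise intensity $\beta$ and unit rate, which must be $Q_\beta$. ∎

In particular, the FPE with the coefficients (2) has no exact reduction in this sense, for any $\mathcal F>0$.

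## IV. Renewal Property

Consider the neuron (1) with smooth functions $A(t)$ and $D(t)>0$ on the real line. A *clock* is a smooth bijection $s(t)$ of the line with $c=\dot s>0$. Given a spike at time $t$, let $t'$ be the time of the next one.

We say that the spike train is *renewal in the clock $s$* if the law of $s(t')-s(t)$ does not depend on $t$. This is the usual way to assign a fixed interval distribution, and hence a fixed CV, to a train whose rate varies. Leaky integrate-and-fire neurons are known to depart from it under strong modulation [22].

**Theorem 3.** *The spike train is renewal in the clock $s$ if and only if both $\tilde A$ and $\tilde D$ in Eq. (9) are constant.*

*Proof.* Sufficiency follows from the change of clock. For necessity we may likewise assume that $s=t$, and must show that $A$ and $D$ are constant.

We use Sturm's theorem for white noise potentials [23]. A neuron reset at the left end of an interval fires inside it if and only if the lowest Dirichlet eigenvalue of $-d^2/dt^2-A-\sqrt{2D}\,\eta$ on that interval is negative. The firing probability is therefore nondecreasing in the function $A$.

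Let $F_\alpha(\tau)$ be this probability for $A=\alpha$, $D=1$ and an interval of length $\tau$. Rescaling to $[0,1]$ gives

$$
F_\alpha(\tau)=\Pr\{\Lambda(\tau^{3/2})<\alpha\tau^2\},\qquad
\Lambda(\epsilon)=\inf_y\Big(\int_0^1 y'^2\,dx-\sqrt2\,\epsilon\int_0^1y^2\,dB\Big).
$$

Here $B$ is a Brownian motion, and $y\in H_0^1(0,1)$ has unit $L^2$ norm.

Adding a linear function to $B$ translates $\Lambda(\epsilon)$. By the Cameron-Martin theorem, the law of $\Lambda(\epsilon)$ thus charges every interval when $\epsilon>0$. Hence $F_\alpha(\tau)$ is strictly increasing in $\alpha$.

The function $\Lambda$ is concave, being an infimum of affine functions, and $\Lambda(0)=\pi^2$. For $\kappa>1$ and $k=\kappa^{3/2}$ it follows that

$$
\Lambda(k\epsilon)\le k\Lambda(\epsilon)-(k-1)\pi^2 .
$$

Fix $M>0$. For small $\tau$, the event $\Lambda(\tau^{3/2})<(M+1)\tau^2$ then implies $\Lambda(k\tau^{3/2})<-M\kappa^2\tau^2$. Therefore

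$$
F_{-M}(\kappa\tau)\ge F_{M+1}(\tau)>F_M(\tau). \tag{15}
$$

Suppose that $D(t_1)>D(t_2)$. In the clock with speed $D^{1/3}$ the noise has unit intensity, and near $t_1$ and $t_2$ the input is bounded in modulus by some $M$. The intervals $[t_i,t_i+\tau]$ acquire lengths $\sigma_i\sim D(t_i)^{1/3}\tau$. For some $\kappa>1$ and all small $\tau$ we have $\sigma_1\ge\kappa\sigma_2$.

The probability of firing again within a time $\tau$ is then at least $F_{-M}(\kappa\sigma_2)$ after a spike at $t_1$, and at most $F_M(\sigma_2)$ after a spike at $t_2$. By Eq. (15) these probabilities differ, a contradiction. So $D$ is constant.

If $A(t_1)>A(t_2)$, the strict monotonicity of $F_\alpha$ gives the same contradiction on short intervals. ∎

On $\mathcal M_\beta$ the interspike intervals, measured in the clock $\int\nu\,dt$, are those of the stationary neuron $(a,\beta)$. Their CV depends on $\beta$ alone, however fast the rate varies. It tends to $0$ as $\beta\to0$, equals $1/\sqrt3$ at $a=0$, and tends to $1$ as $\beta\to\infty$ [15].

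**Corollary.** *Let a time-periodic solution of Eq. (3) have a smooth input and a smooth positive rate. If its spike trains are renewal in some clock, then $D(\nu(t))=\beta\nu(t)^3$ for some $\beta$, and the solution lies on $\mathcal M_\beta$. In particular, no such solution with $D\propto\nu$ has a nonconstant rate.*

*Proof.* By Theorem 3, $c=(D/\tilde D)^{1/3}$ is periodic, and so is $Q=S_{c,u}^{-1}P$. But $Q$ solves an FPE with constant coefficients, so it converges to the stationary density (Section II C). It is therefore stationary. Hence $\nu/c$ is constant, and the assertions follow. ∎

The renewal approximation of Ref. [11] thus cannot be exactly self-consistent, in this sense, during such oscillations.

## V. Stability of the Manifold

### A. Linear response and transverse exponents

For a stationary state $(A,D)$ and $\operatorname{Re}\lambda\ge0$, define

$$
\chi_j(\lambda)=\nu\big[(\lambda-L)^{-1}X_0^jp\big],\qquad j=1,2 .
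$$

These are the relative responses of the rate to modulations of $A$ and of $D$, studied in Ref. [24]. Equation (4) and $Lp=0$ give

$$
LX_0p=2X_1p,\qquad LX_1p=-2AX_0p-3DX_0^2p . \tag{16}
$$

We apply $\nu[(\lambda-L)^{-1}\,\cdot\,]$ to both relations and use Eq. (5). The first gives $\nu[(\lambda-L)^{-1}X_1p]=\lambda\chi_1/2$, and the second then gives

$$
(\lambda^2+4A)\,\chi_1(\lambda)+6D\,\chi_2(\lambda)=2 . \tag{17}
$$

Now take $(A,D)=(a,\beta)$, so that $p=Q_\beta$. The linearization of Eq. (13), acting on functions of zero mass, is

$$
\mathcal Lh=Lh+3\beta\,\nu[h]\,X_0^2p .
$$

By Eq. (16), $\mathcal LX_0p=2X_1p$ and $\mathcal LX_1p=-2aX_0p$. So $\mathcal L$ preserves the tangent plane $\Pi=\operatorname{span}(X_0p,X_1p)$ of $\mathcal M_\beta$. We call its eigenvalues modulo $\Pi$ the *transverse exponents*.

We measure the deviation of a density from the manifold by

$$
\operatorname{dist}(P)=\inf_{c,u}\|S_{c,u}^{-1}P-Q_\beta\| .
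$$

**Theorem 4.** *Let $D(\nu)=\beta\nu^3$.*

*(i) For every $\beta>0$, the transverse exponents in $\operatorname{Re}\lambda\ge0$ are precisely the zeros of $\chi_1$ in that half-plane.*

*(ii) For every sufficiently small $\beta$ there are $\delta,\gamma,C>0$, independent of the continuous input $A(t)$, with the following property. Any solution with $\operatorname{dist}(P(0))<\delta$ satisfies, as long as it exists,*

$$
\operatorname{dist}(P(t))\le C\operatorname{dist}(P(0))\,\exp\Big(-\gamma\int_0^t\nu(t')\,dt'\Big). \tag{18}
$$

*(iii) For every sufficiently large $\beta$ there is a transverse exponent with positive real part.*

*Proof of (i).* Let $h\notin\Pi$ and $(\lambda-\mathcal L)h\in\Pi$. Adding a multiple of $X_1p$ to $h$, we arrange that $\nu[h]=0$. Adding a multiple of $X_0p$, we then remove the $X_1p$ component of $(\lambda-\mathcal L)h$. This leaves

$$
(\lambda-L)h=\alpha X_0p,\qquad \nu[h]=0 .
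$$

Since $\lambda-L$ is invertible, $\alpha\ne0$, and so $\chi_1(\lambda)=0$.

Conversely, at a zero of $\chi_1$ the function $h=(\lambda-L)^{-1}X_0p$ satisfies these two equations. If it belonged to $\Pi$, it would be a multiple of $X_0p$, which Eq. (16) excludes. ∎

### B. Mean-driven regime

We show that for small $\beta$ the function $\chi_1$ has no zero in $\operatorname{Re}\lambda\ge0$. Appendix A deduces (ii) from this fact. A constant change of clock allows us to take $A=1$ and $D=\xi^{-3/2}\to0$. All estimates in this subsection are uniform in $\operatorname{Re}\lambda\ge0$.

Let $T$ be the time to the next spike. Write $\varphi_\lambda(V)=\langle e^{-\lambda T}\rangle$ for a neuron started at $V$, and $f(\lambda)=\varphi_\lambda(-\infty)$. Summing over successive spikes gives

$$
\nu\big[(\lambda-L)^{-1}g\big]=\frac{1}{1-f(\lambda)}\int\varphi_\lambda\, g\,dV \tag{19}
$$

for $\operatorname{Re}\lambda>0$. We claim that, for smooth $g$ of zero mass,

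$$
\big|\nu[(\lambda-L)^{-1}g]\big|\le \frac CD\,\|g\|_{L^1}. \tag{20}
$$

The first-passage formulas [15] give $\int p\,dV$ for the mean interspike interval and $2D\int p(V)p(-V)^2dV$ for its variance. By Eqs. (6) and (8) and dominated convergence, $\langle T\rangle\to\pi$ and $\operatorname{Var}T\sim3\pi D/4$.

For $|\lambda|\le1/4$ we replace $\varphi_\lambda$ by $\varphi_\lambda-1$ in Eq. (19). We have $|\varphi_\lambda-1|\le|\lambda|\langle T\rangle$, while for small $D$

$$
|1-f|\ge|\lambda|\langle T\rangle-\tfrac12|\lambda|^2\langle T^2\rangle\ge\tfrac12|\lambda|\langle T\rangle .
$$

This gives Eq. (20) in that range.

For $|\lambda|\ge1/4$ we use Kent's theorem [25]: the passage time of a one-dimensional diffusion from an entrance boundary to an interior point is a sum of independent exponential variables. If their rates are $\mu_k$, its variance is $\sum_k\mu_k^{-2}$, and

$$
\prod_k|1+\lambda/\mu_k|^2\ge1+|\lambda|^2\sum_k\mu_k^{-2}.
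$$

Sending the interior point to $+\infty$ yields $|f|^{-2}\ge1+|\lambda|^2\operatorname{Var}T$. Thus $|1-f|\ge D/C$. This proves Eq. (20), which extends to $\operatorname{Re}\lambda=0$ by continuity.

We now pass to the Fourier modes $e_m=e^{-im\theta}$, for which $\nu[e_m]=2(-1)^m$. Here $L=-2\partial_\theta+DX_0^2$, and

$$
X_0e_m=i\Big(me_m+\frac{m+1}2e_{m+1}+\frac{m-1}2e_{m-1}\Big).
$$

The diagonal elements of $L$ are therefore $\lambda_m=2im-\tfrac32m^2D$.

Fix $m\ne0$. The unperturbed frequencies are distinct, so there is a trigonometric polynomial $q_m$ of zero mass such that $\tilde e_m=e_m+Dq_m$ has a residual $r_m=(L-\lambda_m)\tilde e_m=O(D^2)$. Moreover,

$$
(\lambda-L)^{-1}\tilde e_m=\frac{\tilde e_m+(\lambda-L)^{-1}r_m}{\lambda-\lambda_m}.
$$

Since $|\lambda-\lambda_m|\ge3D/2$, Eq. (20) implies

$$
\nu\big[(\lambda-L)^{-1}e_m\big]=\frac{2(-1)^m}{\lambda-\lambda_m}+O(1).
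$$

Let $p_0=(1+V^2)^{-1}$, which corresponds to $R=1/2$. The second form of Eq. (6) writes $p$ as a mixture of shifted Gaussians. Since $\|\partial_V^je^{-yV^2}\|_{L^1}=C_jy^{(j-1)/2}$, it gives $\|X_0^j(p-p_0)\|_{L^1}=O(D)$ for $j=1,2$. By Eq. (20), replacing $p$ by $p_0$ changes $\chi_j$ by $O(1)$. On the circle,

$$
X_0p_0=\tfrac12\sin\theta,\qquad X_0^2p_0=-\tfrac12(\cos\theta+\cos2\theta).
$$

It follows that

$$
\chi_1=-\frac i2\Big(\frac1{\lambda-\lambda_1}-\frac1{\lambda-\lambda_{-1}}\Big)+O(1),
$$

$$
\chi_2=\frac12\sum_\pm\Big(\frac1{\lambda-\lambda_{\pm1}}-\frac1{\lambda-\lambda_{\pm2}}\Big)+O(1).
$$

For small $D$, the first formula excludes zeros of $\chi_1$ in small fixed disks around $\pm2i$. Outside these disks, the second formula and Eq. (17) give

$$
\tfrac12(\lambda^2+4)\chi_1=1+\frac{3D}2\sum_\pm\frac1{\lambda-\lambda_{\pm2}}+O(D).
$$

Both fractions have positive real part, so the right-hand side cannot vanish for small $D$. This proves the assertion.

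### C. Fluctuation-driven regime

For large $\beta$ we can take $A=-1$ and $D=|\xi|^{-3/2}\to0$. Intuitively, the response then has two parts. Neurons that are already escaping react at once, while the larger contribution from neurons at the barrier arrives after a long delay. These parts can cancel at a growing complex frequency. Appendix B proves that $\chi_1$ does have a zero with $\operatorname{Re}\lambda>0$. Together with (i), this gives (iii).

## VI. Conclusions

We have determined which laws $D(\nu)$ of endogenous Gaussian fluctuations allow an exact reduction of the QIF mean field valid for every input. Only the cubic law does. The reduced equations keep their noiseless form at every noise strength, and the noise enters them through the single constant $a(\beta)$. Among smooth periodic states with positive rate, the cubic law is also necessary for the spike trains to be time-rescaled renewal processes.

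The cubic law is not the law of the network with fixed synapses studied in Ref. [11]. For that network, Eq. (9) identifies what an exact two-variable description would have to ignore. In the clock that counts spikes the noise intensity is proportional to $\nu^{-2}$, so an oscillating rate continually deforms the voltage distribution.

Our attraction result is local and restricted to small $\beta$. We have not located the change of stability between the two regimes. In particular, we do not know whether the manifold attracts at perfect balance, or at the value $CV\simeq0.8$ used in Ref. [11]. By Theorem 4(i), the linear part of this question reduces to finding the zeros of a single-neuron response function.

## Appendix A

In this Appendix we prove Eq. (18), assuming that $a>0$ and that $\chi_1$ has no zero in $\operatorname{Re}\lambda\ge0$. Both assumptions hold for small $\beta$. Constants may depend on $\beta$.

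Integration by parts shows that $\langle X_jh,g\rangle+\langle h,X_jg\rangle$ is a bounded bilinear form on $H^1$. Smooth solutions of $\partial_sh=\mathcal Lh+X_0g$ therefore satisfy

$$
\frac d{ds}\|h\|^2+\beta\|X_0h\|^2\le C\big(\|h\|^2+\|g\|^2\big). \tag{A1}
$$

The same estimate for $L$ shows that $e^{sL}$ is strongly continuous on $H^1$.

We use two standard facts about semigroups [26]. Compactness for all $s>0$ is preserved by bounded perturbations of the generator. A semigroup with this property decays exponentially if all eigenvalues of its generator have negative real part. By Theorem 4(i), we can thus fix $s_1$ such that $e^{s_1\mathcal L}$ has norm at most $1/8$ on zero-mass functions modulo $\Pi$.

Let $Q=Q_\beta+h$ solve Eq. (13), with $\|h(0)\|\le\epsilon$. Then $\partial_sh=\mathcal Lh+X_0g$, where

$$
g=bX_0h+\big(b-3\beta\nu[h]\big)X_0Q_\beta,\qquad b=\beta\big[(1+\nu[h])^3-1\big].
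$$

For $\|h\|\le1$ we have $\|g\|\le C\|h\|(\|h\|+\|X_0h\|)$. While $h$ is small, the contribution of $X_0h$ to $\|g\|^2$ can be absorbed in the left-hand side of Eq. (A1). Gronwall's inequality and continuity then give, for small $\epsilon$,

$$
\sup_{s\le s_1}\|h\|^2+\int_0^{s_1}\|X_0h\|^2\,ds\le C\epsilon^2 . \tag{A2}
$$

The same bound holds on any shorter interval of existence. It implies $\int\|g\|^2ds\le C\epsilon^4$. Applying Eq. (A1) to $h-e^{s\mathcal L}h(0)$, we find

$$
Q(s_1)=Q_\beta+\ell+r,\qquad \ell\in\Pi,\quad \|\ell\|\le C\epsilon,\quad \|r\|\le\epsilon/8+C\epsilon^2 .
$$

Since $Q_\beta$ is smooth, there is a map $S=S_{c,u}$ with $(c-1,u)=O(\epsilon)$ such that $SQ_\beta=Q_\beta+\ell+O(\epsilon^2)$. For small $\epsilon$ its inverse has norm at most $2$ on $H^1$. Hence

$$
\|S^{-1}Q(s_1)-Q_\beta\|\le\epsilon/2 . \tag{A3}
$$

Now let $P$ solve Eq. (3), and take a small $\epsilon>\operatorname{dist}(P(0))$. Choose $(c,u)$ with $\|S_{c,u}^{-1}P(0)-Q_\beta\|\le\epsilon$, and evolve this pair by Eq. (11). The variable $w=u+i\sqrt a\,c$ obeys $\dot w=w^2+A(t)$. This flow consists of real Möbius maps preserving the upper half-plane, so $(c,u)$ exists, with $c>0$, as long as $P$ does.

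The density $Q=S_{c,u}^{-1}P$ solves Eq. (13). Each time the clock advances by $s_1$, we use Eq. (A3) to choose a new pair $(c,u)$, which halves the bound on the deviation. Between these times Eq. (A2) applies. During one step $\int\nu\,dt=\int(1+\nu[h])\,ds\le2s_1$. Letting $\epsilon$ decrease to $\operatorname{dist}(P(0))$ proves Eq. (18), with $\gamma=\ln2/(2s_1)$.

## Appendix B

In this Appendix we take $A=-1$ and show that, for all small $D$, $\chi_1$ has a zero in $\operatorname{Re}\lambda>0$. By Eq. (19), its zeros there are those of the analytic function

$$
G(\lambda)=-\int\varphi_\lambda\,p'\,dV=\int\varphi_\lambda'\,p\,dV .
$$

The function $\varphi_\lambda(V)/\lambda$ is the Laplace transform of the probability of having fired by time $t$, and this probability is nondecreasing in $V$. Hence

$$
|G(\lambda)/\lambda|\le G(x)/x\qquad\text{for }\operatorname{Re}\lambda\ge x>0. \tag{B1}
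$$

We estimate $G$ for real $\lambda\in[1/2,6]$, using the backward equation

$$
D\varphi_\lambda''+(V^2-1)\varphi_\lambda'=\lambda\varphi_\lambda .
$$

Below, $c_1,c_2,\dots$ are positive constants independent of $D$.

**Upper bounds.** The function $r=\varphi_\lambda'/\varphi_\lambda\ge0$ satisfies $Dr'\le\lambda+r-Dr^2$. If $r\ge2/D$ and $\lambda D\le1$, then $r'\le-r^2/4$. This would make $r$ blow up at a finite smaller value of $V$, so $r\le2/D$ everywhere.

We may therefore integrate by parts without boundary terms. Using $(V^2-1)p-Dp'=1$ and its derivative, we obtain

$$
\lambda\int\varphi_\lambda p\,dV=1-f(\lambda)\le1,\qquad
\lambda G(\lambda)=2\int V\varphi_\lambda'\,p\,dV . \tag{B2}
$$

The first identity gives $G(\lambda)\le2/(\lambda D)$. In the second we split the integral at $V=2$. By Eq. (6), $Vp\le V/(V^2-1)\le2/3$ for $V\ge2$, and so $\lambda G\le4G+4/3$. In particular,

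$$
G(1/2)\le4/D,\qquad G(5)\le4/3 . \tag{B3}
$$

**Lower bounds.** Equation (6) shows that $p$ decreases for $V\ge0$, that $p(3)\to1/8$, and that $p(1+2\sqrt D)\ge c_1D^{-1/2}$. For every $V_1\ge0$ we thus have

$$
G(\lambda)\ge p(V_1)\big[\varphi_\lambda(V_1)-\varphi_\lambda(0)\big]. \tag{B4}
$$

The first identity in Eq. (B2), restricted to $[0,1]$, gives $\varphi_\lambda(0)\le1/(\lambda p(1))=O(\sqrt D)$.

The mean time to fire from $V=3$ is $\int_3^\infty p(-V)\,dV$, which is at most $\ln5$ by Eq. (8). Jensen's inequality gives $\varphi_\lambda(3)\ge5^{-\lambda}$.

On $[1+\sqrt D,3]$ the function $\psi=(V-1)^{3/4}-D^{3/8}$ satisfies

$$
D\psi''+(V^2-1)\psi'-\psi\ge(V-1)^{3/4}\Big(-\frac3{16}+\frac32-1\Big)>0 .
$$

It vanishes at the left end and is less than $2$ at the right end. The maximum principle gives $\varphi_1\ge\psi/10$, and so $\varphi_1(1+2\sqrt D)\ge c_2D^{3/8}$. Taking $V_1=1+2\sqrt D$ and then $V_1=3$ in Eq. (B4), we find for small $D$

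$$
G(1)\ge c_3D^{-1/8},\qquad G(6)\ge c_4 . \tag{B5}
$$

**Existence of a zero.** Suppose that $G$ has no zero in $\operatorname{Re}\lambda>1/2$ along a sequence $D\to0$. The functions

$$
H_D(\lambda)=\frac{\ln|G(\lambda)/\lambda|}{\ln(1/D)}
$$

are then harmonic in this half-plane. By Eqs. (B1), (B3) and (B5), they are uniformly bounded above and $H_D(6)\to0$. Harnack's inequality provides a subsequence converging locally uniformly to a harmonic function $H$.

Equations (B1) and (B3) give $H\le0$ for $\operatorname{Re}\lambda>5$, while $H(6)=0$. By the maximum principle and unique continuation, $H$ vanishes identically. But Eq. (B5) gives $H(1)\ge1/8$. This contradiction completes the proof of Theorem 4.
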